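\documentclass{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{bm}
\usepackage[noadjust]{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand\norm[1]{\lVert#1\rVert}
\newcommand\HH{\mathsf{H}}
\newcommand\jj{\mathsf{j}}
\newcommand\md{\mathrm{md}(\mathcal{T},\widehat{\mathcal{T}})}
\newcommand\RX{\bm{R}_{\bm{X}}}

\begin{document}
\title{A short stability proof for ESPRIT with pulses of unknown shape}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kalra and Lee bounded the error of ESPRIT in locating $S$ pulses of unknown shape from noisy snapshots, for both random and maximally overlapping sub-arrays. We give a short proof of their guarantees, with fewer hypotheses and a smaller dependence on the dynamic range of the pulse. It uses no perturbation theory of pseudo-inverses, no Davis--Kahan theorem, and no extremal functions. The original statement needs one correction. We prove its bound on the matching distance whenever that bound is below the minimum separation, and with an additional factor $O(\log S)$ otherwise. A noise-free example shows that, without any such qualification, the statement is false.
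\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{his} paper concerns the localization of $S$ copies of an unknown pulse $g$ that are observed in $L$ snapshots
\begin{equation}
y_l(t)=\sum_{k=1}^S x_{k,l}\,g(t-\tau_k),\quad l=1,\dots,L.
\end{equation}
The amplitudes change between snapshots, while the locations $\tau_k\in[0,T)$ stay fixed. The data are noisy samples of the Fourier transforms of the $y_l$. The same model describes a sensor array with unknown gains.

ESPRIT \cite{roy} reads off the locations by comparing two shifted sub-arrays of frequencies. It is exact on noise-free data if the Fourier transform $G$ of $g$ agrees at corresponding frequencies of the two sub-arrays \cite{bresler}. Kalra and Lee \cite{kl} allowed both noise and a violation of this condition. Their main theorem \cite[Theorem~IV.1]{kl} treats random sub-arrays. It rests on a deterministic bound \cite[Proposition~II.1]{kl}, which they also apply to maximally overlapping sub-arrays \cite[Theorem~III.1]{kl}.

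\smallskip
\noindent\textbf{Contributions: }
We obtain all three results, with the correction described below, from one short argument. Everything is controlled by the part of the steering matrix that lies outside the estimated subspace, and Weyl's inequality bounds the spectral norm of that part directly. This removes from \cite{kl} the alignment of bases, the perturbation of pseudo-inverses, the conditioning of eigenvectors, the Davis--Kahan theorem, both lower bounds on a truncated orthonormal basis, and the verification of a condition on $L$. A computation with the Fej\'er kernel replaces the Vandermonde bound of \cite{moitra}, which relies on Beurling--Selberg functions. The only probabilistic inputs are the Gaussian singular value bound and the matrix Chernoff inequality.

The correction concerns the pairing of estimates with true locations. In \cite{kl} the matching distance is bounded by the Bauer--Fike theorem \cite{bf}. That theorem puts each estimate near \emph{some} true location, but it supplies no bijection. We prove this one-sided bound without restriction. We prove the same bound on the matching distance whenever it is smaller than the minimum separation, and we lose a factor $2\log_2(2S)$ otherwise. We do not prove the unqualified matching bound printed in \cite{kl}, because it is false (Theorem~\ref{thm:counter}).

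\smallskip
\noindent\textbf{Related Work: }
For Dirac pulses, non-asymptotic analyses of ESPRIT include \cite{llf,lzgl,yang}, and \cite[Lemma~2]{llf} already distinguishes a small-error regime from a general one. The closest proof is that of Huang and Liu \cite{hl}, also for Dirac pulses on a uniform array. Projecting the steering matrix onto the estimated subspace, and the resulting identity \eqref{eq:identity}, appear in \cite[Lemma~2.4 and Appendix~A]{hl}. A similar identity appears in \cite{fann26}. Huang and Liu bound the projection error by a variational argument in the Frobenius norm, at the cost of a factor $\sqrt S$, and their matching step costs $2S-1$. Their results cover clustered sources, which we do not treat, but do not give the bounds of \cite{kl}. We replace the variational argument with the few lines leading to \eqref{eq:F}, which lose no power of $S$.

Those lines adapt the standard fact that rank truncation at most doubles a perturbation, which was used for ESPRIT in \cite{fann16}. The window argument goes back to Ingham \cite{ingham}, and its combination with Gershgorin's theorem is found in \cite{kp}. The logarithmic matching bound adapts Kahan's treatment of nearly Hermitian matrices \cite{kahan}. Kahan also showed that a logarithm is needed for arbitrary perturbations. Our counterexample must instead realize the perturbation by a pulse shape, and it borrows the pole-pushing idea from the proof of Runge's theorem.

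\smallskip
\noindent\textbf{Notation: }
We write $\norm{\cdot}$, $\kappa(\cdot)$, and $(\cdot)^\dagger$ for the spectral norm, condition number, and pseudo-inverse. Singular values $\sigma_k$ and Hermitian eigenvalues $\lambda_k$ are in decreasing order. We put $\jj=\sqrt{-1}$, $a\vee b=\max(a,b)$, and $|t|_{\mathbb T}=\min_{n\in\mathbb Z}|t-nT|$. The symbol $\lesssim$ hides an absolute constant.

\smallskip
\noindent\textbf{Organization: }
Section~\ref{sec:det} states the deterministic bound, and Sections~\ref{sec:max} and~\ref{sec:rand} apply it to the two designs. Section~\ref{sec:counter} states the counterexample, and Section~\ref{sec:concl} concludes. Parts A--C of the Appendix contain the whole proof of the guarantees. Part D constructs the counterexample and is not used elsewhere.

\section{Perturbation analysis of ESPRIT through a residual}
\label{sec:det}

Let $\Omega_1$ be a finite set of frequencies, and put
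\begin{equation}
\label{eq:shift}
\Omega_2=\Omega_1+1/T,\qquad \Omega=\Omega_1\cup\Omega_2 .
\end{equation}
The noise-free samples form the matrix $\bm Y=\bm A\bm X$. Here $\bm X=(x_{k,l})$, and the steering matrix is $\bm A=\bm G\bm\Phi$ with
\[
\bm G=\mathrm{diag}(G(\omega))_{\omega\in\Omega},\qquad
(\bm\Phi)_{\omega,k}=e^{-\jj2\pi\tau_k\omega}.
\]
For a matrix with $S$ columns and rows indexed by $\Omega$, a subscript $i\in\{1,2\}$ selects the rows in $\Omega_i$, in increasing order. Thus $\bm\Phi_2=\bm\Phi_1\bm D$, where $\bm D=\mathrm{diag}(z_1,\dots,z_S)$ and $z_k=e^{-\jj2\pi\tau_k/T}$.

Let $G_{\min}>0$ and $G_{\max}$ be the extreme values of $|G|$ on $\Omega$, and define
\begin{equation}
\label{eq:rhodelta}
\rho=\frac{G_{\max}}{G_{\min}},\qquad
\delta=\frac{\max_{\omega\in\Omega_1}|G(\omega+\frac1T)-G(\omega)|}{G_{\min}}.
\end{equation}
Row $\omega$ of $\bm A_2-\bm A_1\bm D$ is row $\omega$ of $\bm\Phi_1\bm D$ multiplied by $G(\omega+\frac1T)-G(\omega)$. Hence
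\begin{equation}
\label{eq:model}
\norm{\bm A_2-\bm A_1\bm D}\le\delta\,G_{\min}\norm{\bm\Phi_1}.
\end{equation}

The input to ESPRIT is a matrix $\widehat{\bm U}\in\mathbb C^{|\Omega|\times S}$ with orthonormal columns. Its output $\widehat{\mathcal T}$ consists of the numbers $\widehat\tau_k=-T\arg(\widehat z_k)/(2\pi)$, where $\widehat z_1,\dots,\widehat z_S$ are the eigenvalues of $\widehat{\bm U}_1^\dagger\widehat{\bm U}_2$ and $\arg0$ is arbitrary. These numbers are determined only modulo $T$. As in \cite{llf}, we therefore define the matching distance to $\mathcal T=\{\tau_k\}$ and the normalized minimum separation by
\[
\md=\min_{\pi}\max_k|\tau_k-\widehat\tau_{\pi(k)}|_{\mathbb T},\quad
\Delta=\min_{j\ne k}\frac{|\tau_j-\tau_k|_{\mathbb T}}{T},
\]
where $\pi$ ranges over permutations, and $\Delta=\infty$ if $S=1$.

We call $\widehat{\mathcal T}$ \emph{$\epsilon$-accurate} if all of the following hold:
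\begin{subequations}
\begin{align}
&\max_j\min_k|\widehat\tau_j-\tau_k|_{\mathbb T}\le T\epsilon,\label{eq:acc1}\\
&\md\le T\epsilon\quad\text{if }\epsilon<\Delta,\label{eq:acc2}\\
&\md\le 2T\epsilon\log_2(2S).\label{eq:acc3}
\end{align}
\end{subequations}
This property persists when $\epsilon$ increases, and every output is $\frac12$-accurate.

\begin{proposition}
\label{prop:det}
Suppose that $\bm A_1$ has full column rank. Put $\bm F=(\bm I-\widehat{\bm U}\widehat{\bm U}^\HH)\bm A$ and
\begin{equation}
\label{eq:r}
r=\frac{3\norm{\bm F}+\norm{\bm A_2-\bm A_1\bm D}}{\sigma_S(\bm A_1)}.
\end{equation}
Then the output of ESPRIT is $(r/2)$-accurate.
\end{proposition}

To compare with \cite[Proposition~II.1]{kl}, let $\bm U$ be an orthonormal basis of the range of $\bm A$, and let $d=\norm{\widehat{\bm U}\widehat{\bm U}^\HH-\bm U\bm U^\HH}$. Then $\norm{\bm F}\le d\norm{\bm A}$ and $\sigma_S(\bm A_1)\ge\sigma_S(\bm U_1)\sigma_S(\bm A)$, so \eqref{eq:model} gives
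\[
\frac{Tr}{2}\le\frac{T\kappa(\bm\Phi)}{2\sigma_S(\bm U_1)}\,(3\rho d+\delta).
\]
Since $\sigma_S(\bm U_1)\le1\le\rho$, this is at most the bound stated there, in which $\Gamma$ stands for the shift $1/T$.

\section{ESPRIT with maximally overlapping sub-arrays}
\label{sec:max}

From now on, $\bm X$ is a fixed matrix of full row rank and $\RX=\frac1L\bm X\bm X^\HH$. We observe $\widehat{\bm Y}=\bm Y+\bm Z$, where $\bm Z$ has i.i.d.\ centered Gaussian entries of variance $\sigma^2$, either real or circular complex. The columns of $\widehat{\bm U}$ are $S$ leading eigenvectors of $\widehat{\bm Y}\widehat{\bm Y}^\HH$. For sub-arrays of nominal size $M$, the effect of noise is measured by
\begin{equation}
\label{eq:eta}
\begin{aligned}
\eta&=\frac{\nu}{\sqrt L}\left(\rho\,\kappa^{1/2}(\RX)\vee\frac{\nu}{\sqrt M}\right),\\
\nu&=\frac{\sigma}{G_{\min}\lambda_S^{1/2}(\RX)}.
\end{aligned}
\end{equation}

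\begin{theorem}
\label{thm:max}
Let $\Omega_1=\{0,1/T,\dots,(M-1)/T\}$ with $M\ge3/\Delta$. With probability at least $1-3e^{-M/2}$, the output of ESPRIT is $C(\eta+\delta)$-accurate, where $C$ is an absolute constant.
\end{theorem}

The bound in \cite[Theorem~III.1]{kl} is a constant multiple of $T\rho(\eta/\theta+\delta/\sqrt\theta)$, where $\theta=1-2\rho^2S/M$ has to be positive. That theorem also assumes a lower bound on $L$ that depends on the noise.

\section{ESPRIT with randomly selected doublets}
\label{sec:rand}

Let $2\le M\le\widetilde M$. Let $\beta_1,\dots,\beta_{\widetilde M}$ be i.i.d.\ Bernoulli variables of mean $M/\widetilde M$, independent of the noise. Take
\begin{equation}
\label{eq:random}
\Omega_1=\{(i-1)/T:\beta_i=1\}
\end{equation}
and define $\Omega_2$ by \eqref{eq:shift}. We write $\widetilde G_{\min}$, $\widetilde\rho$, and $\widetilde\delta$ for the values of $G_{\min}$, $\rho$, and $\delta$ when every $\beta_i$ equals one, and we assume $\widetilde G_{\min}>0$. Let $\widetilde\eta$ be given by \eqref{eq:eta} with $\widetilde G_{\min}$ and $\widetilde\rho$ in place of $G_{\min}$ and $\rho$, and with $M$ unchanged. The following is the main theorem.

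\begin{theorem}
\label{thm:main}
Let the sub-arrays be given by \eqref{eq:random}, and suppose that
\[
\widetilde M\ge3/\Delta\qquad\text{and}\qquad M\ge64\,S\ln M .
\]
Put $\epsilon=C(\widetilde\eta+\widetilde\delta)$, where $C$ is an absolute constant. With probability at least $1-3e^{-M/2}-M^{-1}$, every estimate is within $T\epsilon$ of a true location, and
\begin{equation}
\md\le
\begin{cases}
T\epsilon&\text{if }\epsilon<\Delta,\\
2T\epsilon\log_2(2S)&\text{otherwise.}
\end{cases}
\end{equation}
\end{theorem}

Under an additional lower bound on $L$, \cite[Theorem~IV.1]{kl} asserts that
\begin{equation}
\label{eq:kl}
\md\lesssim T\big(\widetilde\rho^{\,3}\,\widetilde\eta+\widetilde\rho^{\,2}\,\widetilde\delta\big).
\end{equation}
Theorem~\ref{thm:main} gives \eqref{eq:kl}, without the factors $\widetilde\rho^{\,3}$ and $\widetilde\rho^{\,2}$, whenever the asserted error is smaller than the distance $T\Delta$ between the closest pulses. It also gives \eqref{eq:kl} for errors of any size when $\log_2(2S)\lesssim\widetilde\rho^{\,2}$.

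\begin{remark}
\label{rem:grid}
In \cite{kl}, the extrema of $|G|$ are taken over a grid of spacing $1/(2T)$, which we read as covering all candidate frequencies. The numerator of $\widetilde\delta$ is replaced there by twice the largest increment of $G$ over a half-step. Both changes can only enlarge the right-hand side of \eqref{eq:kl}. The statement in \cite{kl} prescribes the shift $1/T$, as we do, but its proof at one point uses the shift $1/(2T)$. Our proof covers that design too. The matrix $\bm\Phi_1$ is unchanged, and Proposition~\ref{prop:det} applies with period $2T$ and normalized separation at least $\Delta/2$, which affects only $C$.
\end{remark}

\section{A counterexample to the unqualified bound}
\label{sec:counter}

When the error exceeds the separation, every estimate can be close to a true location while some pulse is missed entirely.

\begin{theorem}
\label{thm:counter}
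For every $\delta_0>0$ there are $S$ and distinct locations $\tau_1,\dots,\tau_S$ such that, for all sufficiently large $M$, some pulse $g$ has the following properties.
\begin{enumerate}
\item Each $g(t-\tau_k)$ is supported in $[0,T)$.
\item On the grid $\{l/(2T):0\le l\le2M+1\}$ we have $|G|=1$, and consecutive values of $G$ differ by at most $\delta_0$.
\item For noise-free data and the sub-arrays of Theorem~\ref{thm:max}, ESPRIT has $\md\ge T/4$.
\end{enumerate}
\end{theorem}

Take $\widetilde M=M$, $L=S$, $\bm X=\bm I$, and $\sigma=0$. For large $M$, all hypotheses of \cite[Theorem~IV.1]{kl} hold, and \eqref{eq:kl} would give $1/4\lesssim\delta_0$ for every $\delta_0>0$. The example likewise contradicts Proposition~II.1 and Theorem~III.1 of \cite{kl} as printed.

\section{Conclusion and Discussions}
\label{sec:concl}

The guarantees of Kalra and Lee reduce to a bound on the single ratio \eqref{eq:r}. The design of the sub-arrays enters only through the extreme singular values of $\bm\Phi_1$, so one argument covers both designs. The counterexample uses very many, very close pulses, and it does not conflict with the experiments in \cite{kl}. It shows that the factor $\log_2(2S)$ cannot be replaced by a constant. We have not determined whether $\log S$ is the exact order of growth in this model.

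\appendix

\subsection{Proof of Proposition~\ref{prop:det}}

We may assume that $r<1$. Following \cite{hl}, put $\bm P=\widehat{\bm U}^\HH\bm A$ and $\bm B=\widehat{\bm U}\bm P=\bm A-\bm F$. Then $\sigma_S(\bm B_1)\ge\sigma_S(\bm A_1)-\norm{\bm F}>0$. Hence $\bm P$ is invertible, $\widehat{\bm U}_1$ has full column rank, and
\begin{equation}
\label{eq:identity}
\bm P^{-1}\widehat{\bm U}_1^\dagger\widehat{\bm U}_2\bm P=\bm B_1^\dagger\bm B_2=\bm D+\bm E,
\end{equation}
where $\bm E=\bm B_1^\dagger(\bm B_2-\bm B_1\bm D)$. Since $\bm D$ is unitary,
\[
\norm{\bm E}\le\frac{\norm{\bm A_2-\bm A_1\bm D}+2\norm{\bm F}}{\sigma_S(\bm A_1)-\norm{\bm F}}
=\frac{r\sigma_S(\bm A_1)-\norm{\bm F}}{\sigma_S(\bm A_1)-\norm{\bm F}}\le r .
\]

If $(\bm D+t\bm E)\bm x=z\bm x$ with $\norm{\bm x}=1$ and $0\le t\le1$, then $\min_k|z-z_k|\le\norm{(z\bm I-\bm D)\bm x}\le r$. On the disc $|z-z_k|\le r$ we have $|\arg(z/z_k)|\le\arcsin r\le\pi r/2$, which is a location error of at most $Tr/4$. This proves \eqref{eq:acc1}. If $r/2<\Delta$, the $S$ discs lie in disjoint sectors. The eigenvalues are continuous in $t$, so each disc contains exactly one of them at $t=1$, as it does at $t=0$. This proves \eqref{eq:acc2}.

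For \eqref{eq:acc3} we may assume that $r<1/2$. Let $\bm\Theta=\bm Q^\HH(\bm D+\bm E)\bm Q$ be an upper triangular Schur form. Its singular values $s$ satisfy $|s-1|\le r$, so
\[
\norm{\bm\Theta-(\bm\Theta^\HH)^{-1}}=\max_s|s-1/s|\le3r .
\]
This difference has the same strictly upper triangular part as $\bm\Theta$. Taking that part of an $S\times S$ matrix multiplies the norm by at most $\lceil\log_2S\rceil$. Indeed, halving the index set splits it into one off-diagonal block and a direct sum of two smaller such parts, and induction applies.

Since also $\big||\widehat z_k|-1\big|\le r$, the unitary matrices $\mathrm{diag}(\widehat z_k/|\widehat z_k|)$ and $\bm Q^\HH\bm D\bm Q$ differ in norm by at most
\[
r+3r\lceil\log_2S\rceil+r\le4r\log_2(2S).
\]
By the theorem of Bhatia and Davis \cite{bd}, the eigenvalues of two unitary matrices can be paired so that each distance is at most the norm of the difference. A chord of length $c$ corresponds to a location error of at most $Tc/4$, and \eqref{eq:acc3} follows.\hfill$\blacksquare$

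\subsection{Proof of Theorem~\ref{thm:max}}

The theorem is the combination of the next two lemmas. The first holds for any design.

\begin{lemma}
\label{lem:noise}
Fix sub-arrays as in \eqref{eq:shift} such that
\begin{equation}
\label{eq:frame}
\tfrac18M\bm I\preceq\bm\Phi_1^\HH\bm\Phi_1\preceq6M\bm I .
\end{equation}
With probability at least $1-3e^{-M/2}$, the output of ESPRIT is $C(\eta+\delta)$-accurate, where $C$ is an absolute constant.
\end{lemma}

\begin{IEEEproof}
Taking $C\ge1/2$, we may assume that $\eta\le1$. Define $\bm H$ by
\[
\widehat{\bm R}:=\tfrac1L\widehat{\bm Y}\widehat{\bm Y}^\HH-\sigma^2\bm I=\bm A\RX\bm A^\HH+\bm H .
\]
The matrix $\bm A\RX\bm A^\HH$ is positive semidefinite of rank $S$, so Weyl's inequality gives $|\lambda_k(\widehat{\bm R})|\le\norm{\bm H}$ for $k>S$. Equivalently, $\norm{(\bm I-\widehat{\bm U}\widehat{\bm U}^\HH)\widehat{\bm R}}\le\norm{\bm H}$, and therefore $\norm{\bm F\RX\bm A^\HH}\le2\norm{\bm H}$. As $\sigma_S(\bm A)\ge\sigma_S(\bm A_1)\ge G_{\min}\sqrt{M/8}$, we obtain
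\begin{equation}
\label{eq:F}
\frac{\norm{\bm F}}{\sigma_S(\bm A_1)}\le\frac{16\norm{\bm H}}{MG_{\min}^2\lambda_S(\RX)}.
\end{equation}

It remains to bound
\[
L\bm H=\bm Z\bm Y^\HH+\bm Y\bm Z^\HH+(\bm Z\bm Z^\HH-L\sigma^2\bm I).
\]
We use \cite[Theorem~II.13]{ds}: for a real $a\times b$ standard Gaussian matrix $\bm W$ and $t\ge0$, each of the inequalities
\[
\norm{\bm W}\le\sqrt b+\sqrt a+t,\quad
\lambda_a^{1/2}(\bm W\bm W^\top)\ge\sqrt b-\sqrt a-t
\]
fails with probability at most $e^{-t^2/2}$. (The second is trivial if $a>b$.)

The diagonal entries in \eqref{eq:frame} and the full rank of $\bm\Phi_1$ show that $S\le|\Omega_1|\le6M$. Write $\bm Z=\sigma\bm J\bm W$, where $\bm J=\bm I$ for real noise and $\bm J=[\bm I\ \ \jj\bm I]/\sqrt2$ for complex noise. Then $\bm J\bm J^\HH=\bm I$, and $\bm W$ is real standard Gaussian with $L$ columns and at most $24M$ rows. Let $\bm Q$ be a real orthonormal basis for the span of the real and imaginary parts of the rows of $\bm X$. Then $\bm Y=\bm Y\bm Q\bm Q^\top$, and $\bm W\bm Q$ is standard Gaussian with at most $2S$ columns.

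Take $t=\sqrt M$, and apply the first inequality to $\bm W\bm Q$ and both inequalities to $\bm W$. With probability at least $1-3e^{-M/2}$,
\begin{align*}
\norm{\bm Z\bm Y^\HH}&\le\sigma\norm{\bm W\bm Q}\norm{\bm Y}\lesssim\sigma\sqrt M\,\norm{\bm Y},\\
\norm{\bm Z\bm Z^\HH-L\sigma^2\bm I}&\lesssim\sigma^2\big(\sqrt{ML}+M\big).
\end{align*}
Moreover, $\norm{\bm\Phi}^2\le2\norm{\bm\Phi_1}^2$ gives $\norm{\bm Y}^2\le12MLG_{\max}^2\lambda_1(\RX)$. Substituting into \eqref{eq:F},
\[
\frac{\norm{\bm F}}{\sigma_S(\bm A_1)}\lesssim
\frac{\nu\rho\,\kappa^{1/2}(\RX)}{\sqrt L}+\frac{\nu^2}{\sqrt{ML}}+\frac{\nu^2}{L}
\le2\eta+\eta^2\le3\eta .
\]
By \eqref{eq:model} and \eqref{eq:frame}, the other term of \eqref{eq:r} is at most $\sqrt{48}\,\delta$. Thus $r\lesssim\eta+\delta$, and Proposition~\ref{prop:det} applies.
\end{IEEEproof}

\begin{lemma}
\label{lem:vand}
Let $\bm V$ be the $N\times S$ matrix with entries $z_k^n$, $0\le n<N$. If $N\ge3/\Delta$, then $\frac14N\bm I\preceq\bm V^\HH\bm V\preceq3N\bm I$.
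\end{lemma}

\begin{IEEEproof}
Let $f(n)=\sum_kx_kz_k^n$ with $\norm{\bm x}=1$. For integers $m\ge N/2$ and $n_0$, put $y_k=x_kz_k^{n_0}$. Then
\[
\sum_{|n|<m}\Big(1-\frac{|n|}{m}\Big)|f(n_0+n)|^2
=\sum_{j,k}\bar y_jy_k\,K_m\Big(\frac{\tau_j-\tau_k}{T}\Big),
\]
where $K_m(t)=\sin^2(\pi mt)/(m\sin^2\pi t)$ is the Fej\'er kernel. We have $K_m(0)=m$, and $0\le K_m(t)\le1/(4mt^2)$ for $0<|t|\le1/2$. By separation, the off-diagonal entries in any row of this quadratic form sum to at most
\[
2\sum_{i\ge1}\frac{1}{4m(i\Delta)^2}=\frac{\pi^2}{12m\Delta^2}\le\frac{\pi^2m}{27}<\frac m2 .
\]
By Gershgorin's theorem, the weighted sum lies in $[m/2,3m/2]$.

For $m=\lceil N/2\rceil$ and $n_0=m-1$, the window is contained in $\{0,\dots,N-1\}$, so $\norm{\bm V\bm x}^2\ge N/4$. For $m=N$ and $n_0=\lfloor N/2\rfloor$, the weights on that set are at least $1/2$, so $\norm{\bm V\bm x}^2\le3N$.
\end{IEEEproof}

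In Theorem~\ref{thm:max} we have $\bm\Phi_1=\bm V$ with $N=M$. Hence \eqref{eq:frame} holds, and Lemma~\ref{lem:noise} gives the result.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:main}}

We use the matrix Chernoff inequality \cite[Theorem~1.1]{tropp}. Consider a sum of independent positive semidefinite $S\times S$ matrices of norm at most $R$, whose mean has extreme eigenvalues $\mu_{\min}$ and $\mu_{\max}$. Its spectrum lies in $[\mu_{\min}/2,\,2\mu_{\max}]$ except with probability at most
\[
S(2/e)^{\mu_{\min}/(2R)}+S(e/4)^{\mu_{\max}/R}\le2Se^{-\mu_{\min}/(8R)}.
\]

Let $\bm a_i^\HH$ be the rows of $\bm V$ for $N=\widetilde M$. Then $\bm\Phi_1^\HH\bm\Phi_1=\sum_i\beta_i\bm a_i\bm a_i^\HH$ is such a sum with $R=S$. By Lemma~\ref{lem:vand}, its mean $(M/\widetilde M)\bm V^\HH\bm V$ has spectrum in $[M/4,3M]$. So \eqref{eq:frame} fails with probability at most
\[
2Se^{-M/(32S)}\le2SM^{-2}\le M^{-1}.
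\]
Condition on any design satisfying \eqref{eq:frame} and apply Lemma~\ref{lem:noise}. Since $\eta\le\widetilde\eta$ and $\delta\le\widetilde\delta$, the theorem follows.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:counter}}

We first build a small perturbation of a diagonal unitary matrix that pushes all eigenvalues to one side of the circle. We then realize it by a pulse. The pushing uses the following lemma.

\begin{lemma}
\label{lem:push}
Let $p$ be a polynomial of degree at most $n$ with no zeros in $|\zeta|\le1$, and let $\xi>0$. There are $N>n$ and $b_{n+1},\dots,b_N$ with $\sum_k|b_k|\le\xi$ such that $p(\zeta)+\sum_{k=n+1}^Nb_k\zeta^k$ has no zeros in $|\zeta|\le2$.
\end{lemma}

\begin{IEEEproof}
A branch of $\log p$ is analytic on a disc of radius greater than one. Let $\ell_m$ be its Taylor polynomial of degree $m\ge n$. Then $e^{\ell_m}-p=O(\zeta^{n+1})$, and $e^{\ell_m}-p\to0$ uniformly on a circle of radius greater than one. By Cauchy's estimates, we can fix $m$ so that the Taylor coefficients of $e^{\ell_m}-p$ have absolute sum at most $\xi$. The function $e^{\ell_m}$ is entire and has no zeros. Its Taylor polynomial of sufficiently large degree $N$ therefore has none in $|\zeta|\le2$, and it has the required form.
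\end{IEEEproof}

Normalize $T=1$. Fix $\mu\in(0,1)$ with $6\sqrt\mu\le\delta_0$, and an integer $J\ge2\pi/\mu$. Put $w_i=e^{-\jj2\pi(1/4+i/(2J))}$ for $0\le i\le J$. Then $|w_i-w_{i-1}|\le\mu/2$ and $w_J=-w_0$.

\smallskip
\noindent\emph{Step 1: The matrix.}
We choose numbers $d_k$ and $b_k$ in $J$ stages, starting from $d_1=w_0$, and define
\[
q_1(z)=z-d_1,\qquad q_k(z)=(z-d_k)q_{k-1}(z)+\mu^kb_k .
\]
Suppose that, before stage $i$, the current polynomial $q_n$ has all its zeros in $|z-w_{i-1}|<\mu/2$. They then lie in $|z-w_i|<\mu$. Hence $p=q_n(z)/(z-w_i)^n$, as a polynomial in $\zeta=\mu/(z-w_i)$, has no zeros in $|\zeta|\le1$. Take $b_{n+1},\dots,b_N$ from Lemma~\ref{lem:push} with $\xi=1/J$, and set $d_{n+1}=\dots=d_N=w_i$. The recursion gives
\[
q_N(z)=(z-w_i)^N\Big(p(\zeta)+\sum_{k=n+1}^Nb_k\zeta^k\Big),
\]
so all zeros of $q_N$ lie in $|z-w_i|<\mu/2$.

Let $S$ be the degree after stage $J$. Then $\sum_k|b_k|\le1$, and all zeros of $q_S$ lie in $|z+w_0|<\mu/2$. Let $\bm K$ be the $S\times S$ matrix with
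\[
(\bm K)_{k,k-1}=1,\quad(\bm K)_{1,k}=c_k:=\frac{-b_k}{d_1\cdots d_k}\quad(2\le k\le S),
\]
and zeros elsewhere. Put $\bm D_0=\mathrm{diag}(d_1,\dots,d_S)$. Expansion along the last column shows that the leading principal minors of $z\bm I-(\bm I+\mu\bm K)\bm D_0$ obey the recursion for $q_k$. Thus $q_S$ is the characteristic polynomial of $(\bm I+\mu\bm K)\bm D_0$.

\smallskip
\noindent\emph{Step 2: The locations.}
Put $\tau_1=1/4$ and $\tau_2=\tau_1+\alpha_1$. For $k\ge2$, let $\tau_{k+1}-\tau_k$ be $\alpha_2$ if $d_{k+1}\ne d_k$, and $\alpha_3$ otherwise. At $(\alpha_1,\alpha_2,\alpha_3)=(\frac1{2J},\frac1{2J},0)$ we have $\bm D=\bm D_0$. Choose a nearby triple for which $1,\alpha_1,\alpha_2,\alpha_3$ are linearly independent over $\mathbb Q$. If it is close enough, all $\tau_k$ lie in $[1/5,4/5]$, and the eigenvalues of $(\bm I+\mu\bm K)\bm D$ still lie in $|z+z_1|<\mu/2$.

The ratio $z_j/z_k$ determines the integer coefficients of $\alpha_1,\alpha_2,\alpha_3$ in $\tau_j-\tau_k$. These coefficients sum to $j-k$, and the first equals $-1$ exactly when $j=1<k$. It follows that:
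\begin{itemize}
\item the $z_k$ are distinct;
\item $z_j/z_k$ lies in $\mathcal W=\{z_{l+1}/z_l:1\le l<S\}$ exactly when $j=k+1$;
\item for $l\ge2$, we have $z_j/z_k=z_1/z_l$ exactly when $(j,k)=(1,l)$.
\end{itemize}
The set $\mathcal W$ has at most three elements, so
\[
h(n)=\sum_{w\in\mathcal W}w^n+\sum_{l=2}^Sc_l\,(z_1/z_l)^n
\]
satisfies $|h(n)|\le4$. The averages of $w^n$ tend to zero for every unimodular $w\ne1$, and therefore
\begin{equation}
\label{eq:avg}
\lim_{M\to\infty}\frac1M\sum_{n=0}^{M-1}h(n)\,\bar z_j^{\,n}z_k^n=(\bm K)_{j,k}.
\end{equation}

\smallskip
\noindent\emph{Step 3: The pulse.}
The numbers $v_n=(1+\mu h(n))/(1+4\mu)$ satisfy $|v_n|\le1$ and $1-\operatorname{Re}v_n\le8\mu$. Write $v_n=(u_n^++u_n^-)/2$ with $|u_n^\pm|=1$. Then
\[
|u_n^+-1|^2+|u_n^--1|^2=4(1-\operatorname{Re}v_n)\le32\mu\le\delta_0^2 .
\]
Choose $u_n\in\{u_n^+,u_n^-\}$ by independent fair coins. By the strong law of large numbers for bounded independent variables, almost surely $\frac1M\sum_{n<M}(u_n-v_n)\bar z_j^{\,n}z_k^n\to0$ for all $j,k$. Fix such an outcome. Given $M$, prescribe
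\[
G(n)=G(n+\tfrac12)=u_0u_1\cdots u_{n-1},\qquad0\le n\le M .
\]
Distinct exponentials are linearly independent on every interval, so some $g$ supported in $[-1/10,1/10]$ has these finitely many Fourier values. This gives properties 1) and 2).

Without noise, $\widehat{\bm U}$ spans the range of $\bm A$. For $M\ge S$, the matrix $\widehat{\bm U}_1^\dagger\widehat{\bm U}_2$ is thus similar to
\[
\bm A_1^\dagger\bm A_2=(\bm\Phi_1^\HH\bm\Phi_1)^{-1}\bm\Phi_1^\HH\,\mathrm{diag}(u_0,\dots,u_{M-1})\,\bm\Phi_1\bm D .
\]
Since $\frac1M\bm\Phi_1^\HH\bm\Phi_1\to\bm I$, \eqref{eq:avg} shows that this matrix tends to $(\bm I+\mu\bm K)\bm D/(1+4\mu)$. For all large $M$, every eigenvalue $\widehat z_k$ therefore satisfies $\operatorname{Re}(\widehat z_k/z_1)<0$. No estimate is then within $1/4$ of $\tau_1$, which gives property 3).\hfill$\blacksquare$

\end{document}
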